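# Attitude and Gyro-Bias Estimation from Two Same-Axis Scalar Measurements: A Short Proof of Local Convergence under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melis et al. showed that a Riccati observer on $\mathbf{SO}(3)$ recovers attitude and constant gyroscope bias, locally and exponentially, from the projections of two fixed non-collinear inertial directions on one fixed body axis. They assume that the bias-free problem is uniformly observable and that the angular velocity is bounded, uniformly continuous and strongly persistently exciting. This paper gives a shorter proof, in which one differentiated cross product replaces their case analysis. The two excitation hypotheses are weakened at no extra cost. It suffices that the sensing axis persistently leave the plane of the inertial directions and that the angular velocity be persistently exciting in the plane normal to that axis. We also give brief proofs of their explicit bias-free criteria, except for one, which we prove for a common axis and show to be false in general.

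## I. Introduction

Attitude estimation combines gyroscope readings with observations of known inertial directions, and is a basic component of spacecraft and vehicle navigation [1]. Gyroscopes are biased, so the bias must be estimated along with the orientation. When sensor channels are missing or unreliable, it matters how few measurements this joint task requires.

The classical treatments use complete vector observations. They include Wahba's least-squares problem [2], Kalman filtering [3] and nonlinear complementary filtering [4]. Alnahhal et al. [5] designed an observer for scalar observations by embedding $\mathbf{SO}(3)$ in $\mathbb R^9$. Melis et al. [6] worked directly on the group and included the bias, using the Riccati observers of Hamel and Samson [7]. A later constant-gain design [8] has explicit regions of attraction but assumes an unbiased gyroscope. General tests for uniform observability can be found in [9], [10].

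This paper concerns the strongest explicit result of [6], its Corollary 2: under suitable excitation, two scalars measured along the same body axis suffice for local estimation of attitude and bias. The only earlier proof known to us is in [6, Appendix C]. It passes to a limiting motion and splits time according to whether the sensing axis lies in the plane of the inertial directions. On one set it parametrizes the attitude error along that axis. On the other it differentiates two constraints almost everywhere. It then reconciles the two cases and excludes a remaining bias direction through a differential equation for the parameter.

We keep the observer and the compactness step of [6] and replace this analysis. The contributions are:

- (i) a short observability proof that uses one identity twice, with no splitting of the time window and no almost-everywhere argument;
- (ii) a weaker hypothesis, which requires excitation of two components of the angular velocity instead of three;
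- (iii) brief proofs of the bias-free criteria of [6], apart from item 1(iii) of its Corollary 1, which holds for a common axis but can fail for distinct axes.

Section II sets up the model and the observer. Section III states the results, Section IV gives two examples, and Section V concludes. The new proof occupies Appendices B and C. The standard passage from observability to stability, which [6] quotes from [7], is proved in Appendix D, so no result of either paper is assumed.

## II. Preliminary Material

### A. Notation

- The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $\mathbb S^{k-1}$ is the unit sphere of $\mathbb R^k$.
- For $u\in\mathbb R^3$, the matrix $u^\times$ is defined by $u^\times w=u\times w$, and $u^\perp$ is the orthogonal complement of $u$.
- A *window* is an interval $[t,t+\delta]$ with $t\ge0$. On a given window,
$$\|f\|^2:=\frac1\delta\int_t^{t+\delta}|f(s)|^2\,ds .$$

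### B. Observability and Excitation

**Definition 1.** A pair $(A(t),C(t))$ is *uniformly observable* if there are $\delta,c>0$ such that $\|Cx\|\ge c|x(t)|$ on every window, for every solution of $\dot x=Ax$. Equivalently, the observability Gramian is at least $c^2I$ on every window.

**Definition 2.** A scalar signal $f$ is *persistently exciting* (PE) if there are $\delta,c>0$ such that $\|f\|\ge c$ on every window. A signal $\alpha(t)\in\mathbb R^3$ is *strongly PE* if, for some $\delta$, the smallest eigenvalue of
$$U(\alpha):=\frac1\delta\int_t^{t+\delta}\alpha\alpha^\top ds$$
has a positive lower bound independent of $t$. It is *weakly PE* if the middle eigenvalue has such a bound.

These properties persist when $\delta$ is increased, so we always use a common $\delta$.

### C. System Equations and Measurements

The attitude $R\in\mathbf{SO}(3)$, the gyroscope reading $\Omega_y$ and the measurements $y_i$ satisfy
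$$\dot R=R\Omega^\times,\qquad \Omega_y=\Omega+d,\qquad y_i=\Lambda_i^\top R^\top b_i,\quad i=1,\dots,p. \tag{1}$$
The bias $d$ is constant, $b_i$ is a known inertial vector, and the columns of $\Lambda_i$ are known sensing axes in the body frame. Throughout, $\Omega$, $\Lambda_i$ and $b_i$ are continuous and bounded.

### D. The Riccati Observer

Let $\tilde y$ stack the residuals $\Lambda_i^\top\hat R^\top b_i-y_i$, and let $\hat H$ stack the blocks $\Lambda_i^\top\hat R^\top b_i^\times$. The observer of [6] is
$$\begin{gathered}
\dot{\hat R}=\hat R(\Omega_y-\hat d)^\times+\Delta_R^\times\hat R,\qquad \dot{\hat d}=-\Delta_d,\qquad (\Delta_R,\Delta_d)=-PC^\top Q\tilde y,\\
\dot P=AP+PA^\top-PC^\top QCP+V,\qquad
A=\begin{bmatrix}0&\hat R\\0&0\end{bmatrix},\quad C=\begin{bmatrix}\hat H&0\end{bmatrix}.
\end{gathered}\tag{2}$$
Here $P(0)\succ0$, and the weights $Q(t),V(t)$ are continuous, symmetric, bounded and positive definite. As in [11], positivity is understood uniformly in time, so $\nu I\preceq Q,V\preceq\nu^{-1}I$ for some $\nu>0$. When $d=0$, the *attitude-only* observer uses $\hat d=0$, $A=0$ and $C=\hat H$.

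The errors are $\tilde R=\hat RR^\top$ and $\tilde d=d-\hat d$. Replacing $\hat R$ by $R$ in $A$, $C$ and $\hat H$ gives matrices $A^\star$, $C^\star$ and $H$. The blocks of $H$ are $H_i=\Lambda_i^\top R^\top b_i^\times$.

**Proposition 1** (cf. [7]). *For either observer, if $(A^\star,C^\star)$ is uniformly observable, then zero error is locally exponentially stable, uniformly in the initial time.*

Appendix D contains a proof. The attitude-only case is Lemma 1 of [6].

## III. Observer Analysis

From now on, except in Remark 2, $p=2$, the directions $b_1,b_2\in\mathbb S^2$ are constant and non-collinear, and the sensing axes are constant unit vectors. Put
$$n:=b_1\times b_2 .$$
The solutions of $\dot x=A^\star x$ are the pairs $x=(z,v)$ with $v$ constant and $\dot z=Rv$. Measuring $b_i$ along an axis $a$ produces the linearized output
$$a^\top R^\top b_i^\times z=Ra\cdot(b_i\times z)=b_i\cdot(z\times Ra). \tag{3}$$

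### A. Unbiased case

**Proposition 2.** *Let $\Lambda_2$ have one column, and suppose that $n\cdot R\Lambda_2$ is PE. Then $(0,H)$ is uniformly observable in each of the following cases:*

- *(a) $\Lambda_1$ has one column and $R\Lambda_1$ is strongly PE;*
- *(b) $\Lambda_1$ has two columns and $\det[R\Lambda_1\ \ b_1]$ is PE;*
- *(c) $\Lambda_1=\Lambda_2$ and $R\Lambda_1$ is weakly PE.*

The proof is in Appendix A. Strong excitation of $R\Lambda_2$ makes $n\cdot R\Lambda_2$ PE, so case (a) contains items 1(i) and 1(ii) of [6, Corollary 1]. Case (b) contains items 2(i) and 2(i$^\star$). In particular, three scalars suffice at rest if $\det[R\Lambda_1\ \ b_1]\neq0$ and $n\cdot R\Lambda_2\ne0$. Case (c) is item 1(iii) restricted to a common axis. Example 2 shows that the unrestricted item is false.

### B. Biased case

Let $\Lambda_1=\Lambda_2=a\in\mathbb S^2$. The geometric content of the problem is a statement about a single window.

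**Lemma 1.** *Let $\Omega$ be continuous and $\dot R=R\Omega^\times$ on $[0,\delta]$. Suppose that $n\cdot Ra\not\equiv0$ and that the values of $\Omega\times a$ span $a^\perp$. If $v$ is constant, $\dot z=Rv$, and the outputs (3) vanish identically for $i=1,2$, then $v=0$ and $z\equiv0$.*

The proof, in Appendix B, differentiates $z\times Ra$ once. Compactness then gives the main result, proved in Appendix C.

**Theorem 1.** *Let $b_1,b_2\in\mathbb S^2$ be constant and non-collinear, let $\Lambda_1=\Lambda_2=a\in\mathbb S^2$ be constant, and let $\Omega$ be bounded and uniformly continuous. Assume that*

- *(E1) $n\cdot Ra=\det[Ra\ \ b_1\ \ b_2]$ is PE;*
- *(E2) $\Omega\times a$ is weakly PE.*

*Then $(A^\star,C^\star)$ is uniformly observable, and $(\tilde R,\tilde d)=(I_3,0)$ is locally exponentially stable for the observer (2).*

**Corollary 1** ([6, Corollary 2]). *Theorem 1 remains true when (E1) and (E2) are replaced by uniform observability of $(0,H)$ and strong persistent excitation of $\Omega$.*

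**Remark 1.** Condition (E1) is necessary for uniform observability, because the solution $(z,v)=(b_1,0)$ has output $(0,-n\cdot Ra)$. We do not claim that (E2) is necessary, but it cannot simply be deleted. For any constant $\Omega$, the nonzero solution $(z,v)=(Ra,\Omega\times a)$ has zero output.

**Remark 2.** The criterion of [6, Lemma 2] for the general model (1) is not needed here, but it also has a short proof. Put $J(s)=\int_t^sR\,d\tau$. The two hypotheses of that lemma say that, on every window,
$$\|Hu\|\ge c|u|,\qquad \min_{u'}\|H(u'+Jv)\|\ge c|v|\qquad\text{for all }u,v\in\mathbb R^3.$$
Indeed, by the normal equations the minimizer is $-\rho v$, with $\rho$ as defined in [6]. The output norm $N=\|H(u+Jv)\|$ therefore satisfies $c|v|\le N$ and $c|u|\le N+\delta|v|\sup|H|$. This is uniform observability.

## IV. Examples

**Example 1 (planar angular velocity).** Take $a=e_3$ and
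$$R(t)=\exp\big(t(e_1+e_3)^\times\big)\exp(-te_3^\times).$$
Then $\Omega=(\cos t,\sin t,0)$ satisfies (E2) but is not strongly PE. The axis $Ra$ periodically sweeps a cone of half-angle $\pi/4$, which lies in no plane. Hence (E1) holds for all non-collinear $b_1,b_2$. Theorem 1 covers this motion, while [6, Corollary 2] does not.

**Example 2 (distinct axes).** Item 1(iii) of [6, Corollary 1] asserts that $(0,H)$ is uniformly observable whenever, for $i=1,2$, the vector $R\Lambda_i$ is weakly PE and $n\cdot R\Lambda_i$ is PE. The motion of the cross in a Cardan joint is a counterexample. Take $b_1=e_1$, $b_2=(e_1+e_2)/\sqrt2$ and
$$r_1=\cos t\;b_1+\sin t\;e_3,\qquad r_2=\frac{-\sqrt2\,\sin t\;b_2+\cos t\;e_3}{\sqrt{1+\sin^2t}} .$$
These vectors are orthonormal, so $R=[r_1\ \ r_2\ \ r_1\times r_2]$ is a smooth periodic attitude. With $\Lambda_i=e_i$, the vector $R\Lambda_i=r_i$ runs around the unit circle of $\operatorname{span}\{b_i,e_3\}$. Since $n=e_3/\sqrt2$, all the hypotheses hold. Yet $H_ie_3=\det[r_i\ \ b_i\ \ e_3]\equiv0$ for both $i$.

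The argument in [6] takes the two circles to be coplanar, which they need not be. Corollary 2 of [6] does not depend on this item.

## V. Conclusion

When two fixed non-collinear directions are measured along one body axis, zero linearized output confines the vector $z\times Ra$ to a fixed line. One differentiation of this constraint, followed by compactness, gives the observability behind the two-scalar result of [6]. For bounded, uniformly continuous angular velocity, the argument needs only (E1) and (E2). It relies on the common axis and does not treat bias estimation with two distinct axes.

## VI. Appendix

### A. Proof of Proposition 2

We must bound $|u|$ by a multiple of $\|Hu\|$ for constant $u\in\mathbb R^3$, uniformly over windows.

In cases (a) and (b), put $q=b_1\times u$. Then $\|H_1u\|\ge c|q|$ for some $c>0$. In case (a) this follows from (3) and Definition 2. In case (b), write $R\Lambda_1=[r\ \ r']$. Since $q\perp b_1$, Cramer's rule gives
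$$\det[r\ \ r'\ \ b_1]\,q=(r\cdot q)\,r'\times b_1+(r'\cdot q)\,b_1\times r ,$$
and the right side has norm at most $\sqrt2\,|H_1u|$.

Now write $u=\sigma b_1+u_\perp$ with $u_\perp\perp b_1$. As $H_2b_1=-n\cdot R\Lambda_2$, we obtain
$$|u_\perp|=|q|\le\|H_1u\|/c,\qquad |\sigma|\,\|n\cdot R\Lambda_2\|\le\|H_2u\|+|u_\perp| ,$$
which settles both cases.

In case (c), let $|u|=1$ and $r=R\Lambda_1$. Expanding $g:=n\times(u\times r)$ in two ways gives
$$g=(H_1u)b_2-(H_2u)b_1=(n\cdot r)u-(n\cdot u)r .$$
Weak excitation gives $\|u\times r\|^2=\operatorname{tr}U(r)-u^\top U(r)u\ge c^2$ for some $c>0$. Hence $c|n\cdot u|\le\|u\times g\|\le\|g\|$, and
$$\|n\cdot r\|\le\|g\|+|n\cdot u|\le\sqrt2\,(1+1/c)\,\|Hu\| .$$
The left side has a positive lower bound by assumption. ∎

### B. Proof of Lemma 1

Put $r=Ra$ and $h=n\cdot r$. By (3), the vector $z\times r$ is orthogonal to $b_1$ and $b_2$. Thus, for a scalar $C^1$ function $\phi$,
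$$z\times r=\phi\,n,\qquad\text{and by differentiation}\qquad R(v\times a)+z\times\dot r=\dot\phi\,n . \tag{4}$$

The inner product of the first equation with $r$ gives $\phi h\equiv0$. This forces $\dot\phi\dot h\equiv0$: if $\dot\phi(s)\ne0$, then $\phi\neq0$ on a punctured neighborhood of $s$, so $h$ vanishes near $s$. The inner product of the second equation with $\dot r=R(\Omega\times a)$ is therefore
$$(v\times a)\cdot(\Omega\times a)=\dot\phi\,\dot h=0 .$$
The values of $\Omega\times a$ span $a^\perp$, so $v\times a=0$.

There is an interval on which $h\dot r\ne0$. Otherwise $h\dot h\equiv0$, so $h$ would be a nonzero constant and $\dot r\equiv0$, contradicting the spanning assumption. On that interval $\phi=0$, and (4) reads
$$z\times r=z\times\dot r=0 .$$
Since $r$ and $\dot r$ are nonzero and orthogonal, $z=0$ there. Hence $v=R^\top\dot z=0$, and $z$ is the constant $0$ on all of $[0,\delta]$. ∎

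### C. Proof of Theorem 1 and Corollary 1

Since $\Omega\times a$ takes values in $a^\perp$, conditions (E1) and (E2) say that, for some $\delta,c>0$ and every window,
$$\|n\cdot Ra\|\ge c,\qquad \|\xi\cdot(\Omega\times a)\|\ge c|\xi|\quad\text{for all }\xi\in a^\perp. \tag{5}$$

The functions $(R,\Omega)(t+\cdot)$ on $[0,\delta]$, for $t\ge0$, are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, their uniform closure $\mathcal K$ is compact. The inequalities (5) and the equation $R(s)=R(0)+\int_0^sR\Omega^\times d\tau$ pass to uniform limits, so Lemma 1 applies to every element of $\mathcal K$. The continuous function
$$\big((R,\Omega),(u,v)\big)\longmapsto\Big\|H\Big(u+\int_0^{\,\cdot}Rv\,d\tau\Big)\Big\|$$
is thus positive on $\mathcal K\times\mathbb S^5$, and so has a positive minimum. This is uniform observability. Proposition 1 completes the proof of Theorem 1.

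For Corollary 1, observe that
$$|Hb_1|=|n\cdot Ra|,\qquad \xi\cdot(\Omega\times a)=\Omega\cdot(a\times\xi),$$
and that $|a\times\xi|=|\xi|$ on $a^\perp$. Its hypotheses therefore imply (5). ∎

### D. Proof of Proposition 1

This argument is standard and is included for completeness. Bounds on Riccati solutions are classical [12], the Lyapunov function is that of [7], [11], and the upper bound on $P$ uses the minimum-energy view of filtering, as in [13].

Write $\tilde R=\exp(\lambda^\times)$ near $I_3$, and put $x=(\lambda,\tilde d)$ and $S=P^{-1}$. For the attitude-only observer, omit $\tilde d$. All constants below depend only on $P(0)$, $\nu$, the bounds on $\Lambda_i,b_i$, and the constants of Definition 1. In particular, they do not depend on the initial time, which we take to be $0$.

*Bounds valid for any error.* We have
$$\dot S=-SA-A^\top S+C^\top QC-SVS .$$
Whatever $\hat R$ is, $|A|\le1$ and $C,\tilde y$ are bounded. Taking traces gives
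$$\tfrac{d}{dt}\operatorname{tr}P\le2\operatorname{tr}P+\operatorname{tr}V,\qquad
\tfrac{d}{dt}\operatorname{tr}S\le2\operatorname{tr}S+\operatorname{tr}(C^\top QC)-\tfrac\nu6(\operatorname{tr}S)^2 .$$
So the solution of (2) exists for all time with $P\succ0$. Moreover, $S$ is bounded on $[0,\infty)$ and $P$ is bounded on $[0,\delta]$.

*A bound on $P$ while the error is small.* On a window, variation of constants shows that any $C^1$ curve $\zeta$ differs by $O(\|\dot\zeta-A^\star\zeta\|)$ from the solution of $\dot\zeta_0=A^\star\zeta_0$ with the same initial value. Uniform observability, applied to $\zeta_0$, then yields a constant $K$ such that
$$\max|\zeta|\le K\big(\|C^\star\zeta\|+\|\dot\zeta-A^\star\zeta\|\big). \tag{6}$$
If $|x|\le\varepsilon$ on the window, then $A-A^\star$ and $C-C^\star$ are $O(\varepsilon)$. For small $\varepsilon$, (6) therefore holds with $A,C,2K$ in place of $A^\star,C^\star,K$.

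Let $\zeta$ solve $\dot\zeta=(A+VS)\zeta$ with an arbitrary value at $t+\delta$. Then
$$\tfrac{d}{ds}(\zeta^\top S\zeta)=\zeta^\top(C^\top QC+SVS)\zeta\ge\nu\big(|C\zeta|^2+|\dot\zeta-A\zeta|^2\big).$$
Integration over the window gives $S(t+\delta)\succeq\frac{\nu\delta}{8K^2}I$. Consequently, on any interval $[0,T]$ where $|x|\le\varepsilon$,
$$s_1I\preceq S\preceq s_2I ,$$
with $s_1,s_2>0$ independent of $T$ and of small $\varepsilon$.

*Decay.* Equations (1) and (2) give
$$\dot{\tilde R}=(\hat R\tilde d+\Delta_R)^\times\tilde R,\qquad \dot{\tilde d}=\Delta_d,\qquad \tilde y_i=\Lambda_i^\top\hat R^\top(I_3-\tilde R)b_i .$$
On $[0,T]$ it follows that $\tilde y=Cx+O(|x|^2)$ and $\dot x=(A-PC^\top QC)x+O(|x|^2)$. For $L=x^\top Sx$ and sufficiently small $\varepsilon$,
$$\dot L=-x^\top(C^\top QC+SVS)x+O(|x|^3)\le-\tfrac12\nu s_1^2|x|^2\le-2\kappa L,\qquad \kappa:=\frac{\nu s_1^2}{4s_2}.$$
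Thus $|x(t)|\le\sqrt{s_2/s_1}\,e^{-\kappa t}|x(0)|$ on $[0,T]$. If $|x(0)|<\varepsilon\sqrt{s_1/s_2}$, then $|x|$ never reaches $\varepsilon$, and the estimate holds for all $t\ge0$. ∎
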